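# Admissible Stepsizes for the Bundle Progressive Hedging Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bundle Progressive Hedging algorithm of Atenas and Sagastizábal may change its stepsize $t_k\geqslant t_{\min}>0$ at every iteration, but its convergence theorem for null steps requires $t_k$ to be eventually constant. We ask which prescribed sequences guarantee that the dual values tend to the optimum and that the stopping test is reached. A bounded sequence does so for all feasible convex multistage programs with compact scenario sets if and only if it has arbitrarily long stretches of arbitrarily small oscillation. Thus bounded i.i.d. stepsizes succeed almost surely, while every nonconstant periodic sequence fails on some problem. For polyhedral programs we give a necessary and sufficient condition that needs no upper bound on $t_k$. When it is violated, there is a linear program with three scenarios on which the method makes only null steps at a non-optimal multiplier. Testing a weighted average of the trial points removes this obstruction without additional subproblems. The modified method converges for every bounded sequence, and it converges on all polyhedral programs if and only if $\sum 1/t_k=\infty$.

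**Keywords:** Progressive Hedging, bundle methods, null steps, variable stepsizes.

**2020 Mathematics Subject Classification:** 90C15, 90C25, 65K05.

## 1. Introduction and motivation

Scenario decomposition methods depend on an augmentation parameter whose best value is rarely known in advance. Consider the multistage program

$$\min\; f(x):=\sum_{s=1}^S p_sf_s(x_s)\quad\text{s.t.}\quad x\in C:=C_1\times\dots\times C_S,\quad x\in\mathcal N. \tag{1}$$

Here the $p_s>0$ are probabilities, the functions $f_s:\mathbb R^n\to\mathbb R$ are convex, the sets $C_s$ are convex and compact, and $\mathcal N$ is the non-anticipativity subspace. We assume throughout that (1) is feasible.

The Progressive Hedging (PH) algorithm [14] solves (1) with a fixed parameter. The Bundle Progressive Hedging (BPH) algorithm of Atenas and Sagastizábal [2] accepts a PH multiplier update only if the dual function decreases enough. Otherwise it makes a null step, which changes only the primal iterate. A main motivation for BPH is that its parameter, or stepsize, may vary, and the algorithm as stated allows any $t_k\geqslant t_{\min}$. However, [2, Theorem 5.3] treats an infinite tail of null steps only when $t_k$ is eventually constant. This leads to our question: *exactly which stepsize sequences can BPH use?*

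Related methods offer sufficient conditions. Classical analyses of proximal bundle methods do not let the stepsize increase at null steps [4, 5]. The same holds for alternating linearization [10], a close relative of BPH. For Douglas–Rachford splitting and ADMM, the usual requirement is summable variation [1, 8, 11]; see also [15] for a variable-metric PH method. Projective splitting [6, 7] accepts arbitrary parameters in a compact interval of $(0,\infty)$, but it is a different iteration and does not enforce dual descent. Linear convergence of BPH is the subject of [12]. We know of no earlier necessary and sufficient condition for BPH.

The answer is not a summability condition. What matters is that the stepsizes become nearly constant *from time to time*. Theorem 3.3 shows that one explicit condition characterizes convergence on all polyhedral problems and, for bounded stepsizes, on all problems (1). In particular, the stabilization hypothesis of [2] can be greatly weakened, but it cannot be dropped. The proof of necessity builds linear programs whose coordinates record the history of the stepsizes.

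Section 2 recalls the algorithm, and Section 3 states the characterization. Sufficiency is proved in Section 4, together with a sharp estimate of the error caused by small oscillations. Necessity is proved in Section 5. Section 6 presents the averaged variant, and Section 7 contains final remarks. Two arguments about unbounded stepsizes are deferred to Appendix A.

## 2. The BPH algorithm

### 2.1. Notation and some definitions

We use the inner product $\langle u,v\rangle=\sum_sp_su_s^\top v_s$ and its norm $|\cdot|$. The projection onto $\mathcal N$ is $P$, and $Q=I-P$. Problem (1) has optimal value $f^*$ and solution set $X^*$. It is *polyhedral* if each $C_s$ is a polytope and each $f_s$ is a maximum of finitely many affine functions. The dual function is

$$h(w)=\sum_sp_sh_s(w_s),\qquad h_s(w_s)=\max_{y_s\in C_s}\{-f_s(y_s)-w_s^\top y_s\}.$$

By the minimax theorem, $h^*:=\inf_{\mathcal N^\perp}h=-f^*$. The set $W^*$ of dual solutions may be empty.

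The following is [2, Algorithm 3], with $y^k$ written for $x^{k+1/2}$.

**Algorithm 1: Bundle Progressive Hedging.** Choose $m\in(0,1)$ and $(x^0,w^0)\in\mathcal N\times\mathcal N^\perp$. For $k=0,1,\dots$, with $t_k\geqslant t_{\min}$:

1. **Scenario subproblems:** $y^k=\arg\min_{y\in C}\{f(y)+\langle w^k,y\rangle+\frac{t_k}2|y-x^k|^2\}$.
2. **Projections:** $x^{k+1}=Py^k$ and $u^{k+1}=w^k+t_kQy^k$.
3. **Nominal decrease:** $\delta_k=E_k+t_k|y^k-x^k|^2$, where $E_k=h(w^k)+f(y^k)+\langle w^k,y^k\rangle\geqslant0$.
4. **Descent test:** if $h(u^{k+1})\leqslant h(w^k)-m\delta_k$, set $w^{k+1}=u^{k+1}$ (serious step). Otherwise set $w^{k+1}=w^k$ (null step).

The stopping test of [2] is $\delta_k\leqslant\mathtt{TOL}$. For the analysis we let the algorithm run forever.

**Definition 2.1.** (Convergent runs) A run is *convergent* if $h(w^k)\to h^*$ and $\liminf\delta_k=0$.

A convergent run reaches the stopping test for every $\mathtt{TOL}>0$. Moreover, $|y^k-x^k|^2\leqslant\delta_k/t_{\min}$ and $f(y^k)\leqslant f^*+\delta_k+|w^k||y^k-x^k|$. Hence, along any subsequence where $\delta_k\to0$ and $w^k$ is bounded, the accumulation points of $x^k$ solve (1).

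### 2.2. Estimates for one iteration

Let $D$ be the diameter of $C\cup\{x^0\}$. Then $|Pz-x^k|\leqslant D$ for all $z\in C$ and all $k$.

**Lemma 2.2.** (One iteration) *For all $k$, $w'\in\mathcal N^\perp$ and $z\in C$, the following holds.*

(i) $h(w^k)-h(w')\leqslant E_k+\langle Qy^k,w'-w^k\rangle\leqslant\delta_k+|w'-w^k|\sqrt{\delta_k/t_{\min}}$.

(ii) $|u^{k+1}-w'|^2\leqslant|w^k-w'|^2+2t_k\big(\delta_k-h(w^k)+h(w')\big)$.

(iii) $-f(z)-\langle u^{k+1},z\rangle\leqslant h(w^k)-\delta_k+t_k\langle x^{k+1}-x^k,Pz-x^k\rangle$.

(iv) *At a null step of Algorithm 1,* $(1-m)\delta_k<Dt_k|x^{k+1}-x^k|$.

*Proof.* Item (i) follows from $h(w')\geqslant-f(y^k)-\langle w',y^k\rangle$ and $|Qy^k|\leqslant|y^k-x^k|$. For (ii), expand $|w^k+t_kQy^k-w'|^2$ and use the first inequality in (i).

For (iii), let $v=w^k+t_k(y^k-x^k)=u^{k+1}+t_k(x^{k+1}-x^k)$. The point $y^k$ minimizes $f+\langle v,\cdot\rangle$ over $C$, so

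$$f(z)+\langle v,z\rangle\geqslant f(y^k)+\langle v,y^k\rangle=\delta_k-h(w^k)+t_k\langle x^{k+1}-x^k,x^k\rangle .$$

This is (iii). Maximizing over $z$ gives $h(u^{k+1})\leqslant h(w^k)-\delta_k+Dt_k|x^{k+1}-x^k|$, and (iv) follows. □

## 3. Admissible stepsizes

### 3.1. Settling schedules

A *schedule* is a sequence $t_k\geqslant t_{\min}$. We write

$$\lambda_k=\frac1{t_k},\qquad \Lambda_{j,k}=\sum_{l=j+1}^k\lambda_l\quad(-1\leqslant j\leqslant k),\qquad \sigma_k=\max_{0\leqslant j<k}\frac{|\lambda_j-\lambda_k|}{\Lambda_{j,k}}.$$

**Definition 3.1.** (Settling schedules) A schedule is *settling* if $\sum_k\lambda_k=\infty$ and $\liminf\sigma_k=0$.

**Lemma 3.2.** (Equivalent forms) *Consider the following properties of indices $k_q\to\infty$:*

$$\lambda_{k_q-j}/\lambda_{k_q}\to1\quad\text{for each fixed }j\geqslant1, \tag{S1}$$

$$\lambda_j\leqslant c\lambda_{k_q}+\varepsilon_q\Lambda_{j,k_q}\quad\text{for all }0\leqslant j<k_q, \tag{S2}$$

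*for some constant $c\geqslant1$ and some $\varepsilon_q\to0$. They hold together if and only if $\sigma_{k_q}\to0$. A bounded schedule is settling if and only if*

$$\text{for all }L\in\mathbb N,\ \eta>0\text{ there is }k\geqslant L\text{ with }\max_{1\leqslant j\leqslant L}|t_{k-j}-t_k|\leqslant\eta. \tag{W}$$

*Proof.* If $\sigma_{k_q}\to0$, then (S2) holds with $c=1$ and $\varepsilon_q=\sigma_{k_q}$. Property (S1) follows by induction on $j$ from $|\lambda_{k-j}/\lambda_k-1|\leqslant\sigma_k\sum_{l=0}^{j-1}\lambda_{k-l}/\lambda_k$.

Conversely, fix $L$. By (S1), the quotients defining $\sigma_{k_q}$ with $j\geqslant k_q-L$ tend to zero. For $j<k_q-L$ and large $q$, we have $\Lambda_{j,k_q}\geqslant L\lambda_{k_q}$, so (S2) bounds the quotient by $c/L+\varepsilon_q$. Since $L$ is arbitrary, $\sigma_{k_q}\to0$.

For a bounded schedule, (S2) and $\sum\lambda_k=\infty$ are automatic. The existence of indices satisfying (S1) is then equivalent to (W). □

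**Theorem 3.3.** (Characterization of admissible schedules) *Fix $m\in(0,1)$ and a schedule. The following are equivalent.*

(i) *The schedule is settling.*

(ii) *Every run of Algorithm 1 with this schedule on a polyhedral problem is convergent.*

*If the schedule is bounded, these statements are also equivalent to* (W) *and to:*

(iii) *Every run of Algorithm 1 with this schedule on any problem* (1) *is convergent.*

*If the schedule is not settling, there are a linear program with three equiprobable scenarios and a point $x^0$ such that the run from $w^0=0$ satisfies*

$$w^k=0\quad\text{and}\quad h(u^{k+1})>h(0)>h^*\qquad\text{for all }k. \tag{2}$$

The theorem follows from Lemma 3.2, Theorem 4.3 and the construction in Section 5. In (2), Lemma 2.2(i) gives $\inf\delta_k>0$, so a small tolerance is never reached. Also, every trial point is worse than the center. No other acceptance rule that keeps the dual values monotone would therefore help.

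**Corollary 3.4.** (Examples of schedules)

(i) *A bounded schedule with $t_{k+1}-t_k\to0$ is settling.*

(ii) *I.i.d. stepsizes in $[t_{\min},t_{\max}]$ are almost surely settling.*

(iii) *No nonconstant periodic schedule is settling.*

(iv) *A nondecreasing schedule is settling if and only if $\sum1/t_k=\infty$.*

*Proof.* Items (i) and (iii) are immediate from (W). For (ii), each of infinitely many disjoint windows of a given length lies, independently and with the same positive probability, near a fixed point of the support. So (W) holds almost surely.

For (iv), suppose $\sum\lambda_k=\infty$ and fix $\varepsilon>0$. The sequence $\lambda_k+\varepsilon\Lambda_{-1,k}$ tends to infinity, so it exceeds all its previous values infinitely often. At such indices, $0\leqslant\lambda_j-\lambda_k\leqslant\varepsilon\Lambda_{j,k}$ for all $j<k$. Hence $\sigma_k\leqslant\varepsilon$. □

### 3.2. A trap with one variable

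All our examples have three equiprobable scenarios, linear costs and only first-stage variables. Thus $\mathcal N=\{x_1=x_2=x_3\}$, and we identify $x\in\mathcal N$ with its common component.

**Example 3.5.** Let $C_1=[-2,0]$, $C_2=[-2,2]$ and $C_3=[-30,30]$, with cost coefficients $0,-1,0$. Then

$$h(w)=\tfrac13\big(2\max\{w_1,0\}+2|1-w_2|+30|w_3|\big),\qquad h(0)=\tfrac23,\qquad h^*=0.$$

Start from $x^0=0.7$ and $w^0=0$, with stepsizes $1,2,1,2,\dots$. The first two iterations give

$$y^0=(0,1.7,0.7),\quad x^1=0.8,\quad h(u^1)=\tfrac{16}{15},$$
$$y^1=(0,1.3,0.8),\quad x^2=0.7,\quad h(u^2)=\tfrac{32}{15}.$$

Both steps are null, and the algorithm cycles. By Theorem 3.3, either stepsize alone would give a convergent run.

The changing stepsize keeps $x^k$ moving. The third scenario, which only imposes loose bounds, turns this motion into a large dual value.

## 4. Convergence analysis for settling schedules

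The results in this section concern the stepsizes actually used in a run. They therefore also cover adaptive rules.

### 4.1. Infinite number of serious steps

This case follows a classical argument [4].

**Proposition 4.1.** (Serious steps) *Every run with infinitely many serious steps is convergent.*

*Proof.* The values $h(w^k)$ decrease to some $h_\infty\geqslant h^*$, so $\delta_k\to0$ along the serious steps. Suppose that $\gamma:=h_\infty-h(w')>0$ for some $w'\in\mathcal N^\perp$. By Lemma 2.2(ii), every sufficiently late serious step reduces $|w^k-w'|^2$ by at least $t_{\min}\gamma$. Null steps leave this quantity unchanged, which gives a contradiction. □

### 4.2. Tail of null steps

Suppose that all steps $k\geqslant\hat k$ are null, with $w^k=\hat w$. Define

$$g=f+\langle\hat w,\cdot\rangle,\qquad F_\lambda(x)=\min_{y\in C}\Big\{g(y)+\frac1{2\lambda}|y-x|^2\Big\}.$$

As observed in [2], null steps with constant stepsize form a projected gradient method for such a function. We need a perturbed version of the corresponding descent inequality.

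**Lemma 4.2.** (Perturbed descent) *If $k\geqslant\hat k$, $\lambda>0$ and $|1-\lambda/\lambda_k|\leqslant\eta$, then*

$$|x^{k+1}-x^k|^2\leqslant4\lambda\big(F_\lambda(x^k)-F_\lambda(x^{k+1})\big)+4\eta^2|y^k-x^k|^2. \tag{3}$$

*Proof.* Let $p$ attain the minimum defining $F_\lambda(x^k)$. Resolvents of a maximal monotone operator satisfy $|J_{\lambda'}x-J_\lambda x|\leqslant|1-\lambda/\lambda'|\,|J_{\lambda'}x-x|$ [3, Proposition 23.31]. Thus $|y^k-p|\leqslant\eta|y^k-x^k|$.

Put $\Delta=x^{k+1}-x^k$, so that $\langle y^k-x^k,\Delta\rangle=|\Delta|^2$. Using $p$ as a candidate for $F_\lambda(x^{k+1})$, we obtain

$$\begin{aligned}2\lambda\big(F_\lambda(x^{k+1})-F_\lambda(x^k)\big)&\leqslant|\Delta|^2-2\langle p-x^k,\Delta\rangle\\&\leqslant-|\Delta|^2+2\eta|y^k-x^k||\Delta|\\&\leqslant-\tfrac12|\Delta|^2+2\eta^2|y^k-x^k|^2.\qquad\square\end{aligned}$$

**Theorem 4.3.** (Sufficiency) *Suppose that the stepsizes of a run form a settling schedule. If they are bounded, or if the problem is polyhedral, then the run is convergent.*

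*Proof.* By Proposition 4.1, we may assume there is a tail of null steps. It suffices to prove $\liminf\delta_k=0$, because Lemma 2.2(i) then shows that $\hat w$ is optimal. Suppose otherwise. By Lemma 2.2(iv), there is $\rho>0$ such that

$$|x^{k+1}-x^k|\geqslant\rho\lambda_k\qquad\text{for all large }k. \tag{4}$$

Choose $k_q\to\infty$ with $\sigma_{k_q}\to0$. Given $L$, write $\lambda=\lambda_{k_q}$ and $J_q=\{k_q-L+1,\dots,k_q\}$. We claim that there is $A$, *independent of $L$*, such that for all large $q$

$$\max_{j\in J_q}|y^j-x^j|\leqslant A\lambda,\qquad F_\lambda(x^{k_q-L+1})-F_\lambda(x^{k_q+1})\leqslant A\lambda. \tag{5}$$

If $t_k\leqslant t_{\max}$, comparison with a point of $X^*$ gives $|y^j-x^j|\leqslant2D$ and $\min_Cg\leqslant F_\lambda(x^j)\leqslant f^*+t_{\max}D^2/2$. Since $\lambda\geqslant1/t_{\max}$, the claim follows. For polyhedral problems it is Lemma A.1.

By (S1), $\eta_q:=\max_{j\in J_q}|1-\lambda/\lambda_j|\to0$. Summing (3) over $J_q$ and using (4) and (5),

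$$\rho^2\sum_{j\in J_q}(\lambda_j/\lambda)^2\leqslant4A+4LA^2\eta_q^2 .$$

Letting $q\to\infty$ gives $L\rho^2\leqslant4A$, which is false for large $L$. □

### 4.3. Small oscillations

The error in the dual value caused by a small oscillation is at most of the order of its amplitude, and this order is attained.

**Proposition 4.4.** (Error at a trap) *Let $t_{\min}\leqslant t_k\leqslant(1+\eta)t_{\min}$ with $0<\eta\leqslant1$, and let $W^*\neq\emptyset$. A run that is not convergent has a last center $\hat w$. With $R=\operatorname{dist}(\hat w,W^*)$,*

$$h(\hat w)-h^*\leqslant\frac{4\eta DR}{1-m}+\frac{16\eta^2t_{\min}D^2}{(1-m)^2}.$$

*For each such $\eta$, there is a run on a linear program with $t_{\min}=1$, $D\leqslant2$, $R\leqslant1$ and $h(\hat w)-h^*\geqslant\eta/300$.*

*Proof.* The last center exists by Proposition 4.1. Write $\tau=t_{\min}$ and apply (3) with $\lambda=1/\tau$. By Lemma 2.2(iv) and $|y^k-x^k|^2\leqslant\delta_k/\tau$,

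$$\frac{(1-m)^2\delta_k^2}{4\tau^2D^2}-\frac{4\eta^2\delta_k}{\tau}\leqslant4\lambda\big(F_\lambda(x^k)-F_\lambda(x^{k+1})\big).$$

As $F_\lambda$ is bounded below, $\liminf\delta_k\leqslant16\eta^2\tau D^2/(1-m)^2$. Lemma 2.2(i) gives the upper bound.

For the example, let $c=\eta/100$ and $w^0=0$, and alternate the stepsizes $1$ and $1+\eta$. There are two variables.

- The first has scenario sets $[-2c,0]$, $[-2c,2c]$, $[-1,1]$ and costs $0,-c,0$. It starts at $\frac c5(2+\frac3{1+\eta})$ and follows $\xi^{k+1}=(2\xi^k+c\lambda_k)/3$. This is a cycle of period two with jumps $c\eta/(5(1+\eta))\geqslant10c^2$. Its contribution to $h$ is $2c^2/3$ at $0$. At each trial point, scenario 3 alone contributes at least $10c^2/3$.
- The second has sets $\{0\}$, $[-c,c]$, $\{0\}$ and costs $0,-1,0$. It starts and stays at $c/3$. Its contribution is $c|1-w_2|/3$, which equals $c/3$ at $0$ and is at least $c/3-4c^2/9$ at each trial point.

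All steps are therefore null, and $h(0)-h^*\geqslant c/3$. The multipliers $(-c,c,0)$ and $(-1,1,0)$ for the two variables form a dual solution of norm at most one. Finally, $D\leqslant2$. □

## 5. Linear programs that trap the algorithm

We now prove the last assertion of Theorem 3.3. Put $\bar\lambda=1/t_{\min}$ and $B=5\bar\lambda$. The programs are products of independent blocks. In all of them, scenario 3 has zero cost and the box $[-M,M]^n$, where $M\geqslant B$ is chosen last.

We first describe the primal iterates when the multiplier is held at zero. Each $y_s^k$ is then the projection of $x^k-\lambda_kc_s$ onto $C_s$, where $c_s$ is the cost vector. The iterates below stay in the box, so $y_3^k=x^k$ and they do not depend on $M$.

### 5.1. Blocks that detect large past values

For $i\geqslant1$, take one variable with $C_1=[0,B]$, $c_1=1+3/i$, $C_2=[-B,B]$ and $c_2=-1$. Starting from $\xi_i^0=4\bar\lambda$, the iterates stay in $[0,4\bar\lambda]$ and satisfy

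$$\xi_i^{k+1}=\max\Big\{\xi_i^k-\frac{\lambda_k}i,\ \frac{2\xi_i^k+\lambda_k}3\Big\}. \tag{6}$$

**Lemma 5.1.** *If $t_k|\xi_i^{k+1}-\xi_i^k|<1/i$, then*

$$\Lambda_{-1,k}\geqslant i\bar\lambda\qquad\text{and}\qquad\lambda_j\leqslant9\lambda_k+\tfrac3i\Lambda_{j,k}\quad(0\leqslant j<k).$$

*Proof.* The second term in (6) must be the larger one. Thus $\xi_i^k<(1+3/i)\lambda_k\leqslant4\lambda_k$ and $\xi_i^{k+1}\leqslant3\lambda_k$. On the other hand, iterating (6) gives

$$\xi_i^{k+1}\geqslant4\bar\lambda-\Lambda_{-1,k}/i\qquad\text{and}\qquad\xi_i^{k+1}\geqslant\lambda_j/3-\Lambda_{j,k}/i.\qquad\square$$

### 5.2. Blocks that average past values

For $i\geqslant1$, take two variables with

$$C_1=\{(\zeta,i\zeta):|\zeta|\leqslant B\},\qquad C_2=\{(\zeta,-i\zeta):|\zeta|\leqslant B\},\qquad c_1=c_2=(-1,0).$$

Starting from the origin, the iterates have the form $(\zeta_i^k,0)$, where

$$\zeta_i^{k+1}=a_i\zeta_i^k+b_i\lambda_k,\qquad b_i=\frac2{3(1+i^2)},\qquad a_i=\frac13+b_i\leqslant\frac23 .$$

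Indeed, $a_i+b_i\leqslant1$ gives $0\leqslant\zeta_i^k\leqslant\bar\lambda$, so the endpoints of the segments are never active. Solving the recursion,

$$t_k(\zeta_i^{k+1}-\zeta_i^k)=b_i\Big(1-(1-a_i)\sum_{j=1}^ka_i^{j-1}\frac{\lambda_{k-j}}{\lambda_k}\Big). \tag{7}$$

### 5.3. Proof of necessity

Let $\mathrm{LP}_q$ consist of the blocks $i=1,\dots,q$ of both kinds, and put

$$\rho_k^q=t_k\sum_{i=1}^q\big(|\xi_i^{k+1}-\xi_i^k|+|\zeta_i^{k+1}-\zeta_i^k|\big).$$

**Proposition 5.2.** (Slow motion forces settling) *Suppose that for every $q$ there is $k_q$ with $\rho^q_{k_q}<1/q$. Then $\sum\lambda_k=\infty$, $k_q\to\infty$, and* (S1)–(S2) *hold along a subsequence. In particular, the schedule is settling.*

*Proof.* Lemma 5.1 with $i=q$ gives $\Lambda_{-1,k_q}\geqslant q\bar\lambda$. Hence $k_q\to\infty$ and $\sum\lambda_k=\infty$. The same lemma gives (S2) with $c=9$ and $\varepsilon_q=3/q$.

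Set $r_j^q=\lambda_{k_q-j}/\lambda_{k_q}$ for $0\leqslant j\leqslant k_q$, and $r_j^q=0$ for $j>k_q$. For $q\geqslant12$, property (S2) yields $r_j^q\leqslant9+\frac14\sum_{l<j}r_l^q$. By induction,

$$0\leqslant r_j^q\leqslant9(5/4)^j. \tag{8}$$

Pass to a subsequence along which $r_j^q\to r_j$ for every $j$. For fixed $i$, the left side of (7) at $k=k_q$ tends to zero. Since $\frac54a_i\leqslant\frac56$, the bound (8) and dominated convergence give

$$\sum_{j\geqslant1}(r_j-1)a_i^{j-1}=0\qquad\text{for all }i\geqslant1.$$

The power series $\sum_{j\geqslant1}(r_j-1)a^{j-1}$ converges for $|a|<4/5$. Its distinct zeros $a_i$ accumulate at $1/3$, so it vanishes identically. Thus $r_j=1$ for all $j$, which is (S1). Lemma 3.2 completes the proof. □

Now suppose that the schedule is not settling. By Proposition 5.2, there is $q$ with $\rho_k^q\geqslant1/q$ for all $k$. For $\mathrm{LP}_q$, direct computation gives

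$$f^*=0,\qquad h(0)=qB,$$

independently of $M$. Also $h_1,h_2\geqslant0$, because $C_1$ and $C_2$ contain the origin, and $h_3(w_3)=M\|w_3\|_1$.

As long as the multiplier is zero, $u_3^{k+1}=t_k(x^k-x^{k+1})$. Therefore

$$h(u^{k+1})\geqslant\frac M3\rho_k^q\geqslant\frac M{3q}.$$

Choose $M>3q^2B$. Then $h(u^{k+1})>h(0)$, so step $k$ is null. Induction proves (2) and completes the proof of Theorem 3.3. □

## 6. An averaged descent test

By (2), a remedy that preserves descent has to change the trial point. We average the trial points generated at the current center, with weights $\lambda_j$. These are the weights in Passty's ergodic theorem for compositions of resolvents [13]. Here they make the last term in Lemma 2.2(iii) telescope.

**Algorithm 2: Averaged BPH.** Set $r=0$, and replace step 4 of Algorithm 1 by the following.

4′. Compute

$$\bar u^{k+1}=\frac1{\Lambda_{r-1,k}}\sum_{j=r}^k\lambda_ju^{j+1},\qquad\bar\delta_k=\frac1{\Lambda_{r-1,k}}\sum_{j=r}^k\lambda_j\delta_j .$$

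If $h(\bar u^{k+1})\leqslant h(w^k)-\frac m2\bar\delta_k$, set $w^{k+1}=\bar u^{k+1}$ and $r=k+1$ (serious step). Otherwise set $w^{k+1}=w^k$ (null step).

The averages can be updated recursively. Each iteration still needs one proximal subproblem and one dual evaluation per scenario.

Let $H$ be $h$ plus the indicator function of $\mathcal N^\perp$. As in [2], the *error bound* holds if $W^*\ne\emptyset$ and, on each sublevel set of $H$, there are $\epsilon,\ell>0$ such that

$$\operatorname{dist}(w,W^*)\leqslant\ell|v|\qquad\text{whenever }v\in\partial H(w),\ |v|<\epsilon.$$

It holds for polyhedral problems, because $\partial H$ then takes only finitely many values, all of them closed sets.

**Theorem 6.1.** (Convergence of the averaged method) *The following holds for Algorithm 2.*

(i) *If the stepsizes are bounded, every run on every problem* (1) *is convergent.*

(ii) *If $\sum1/t_k=\infty$ and the error bound holds, every run is convergent. If there are infinitely many serious steps, $h(w^k)-h^*$ tends to zero Q-linearly along them.*

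(iii) *If $\sum1/t_k<\infty$, there is a linear program with one variable and three scenarios on which a run makes only null steps at a non-optimal multiplier.*

*Proof.* Write $w=w^k$ and $\Lambda=\Lambda_{r-1,k}$.

*Null steps.* Since $|x^{j+1}-x^j|^2\leqslant\lambda_j\delta_j$,

$$2\langle x^{j+1}-x^j,Pz-x^j\rangle\leqslant|Pz-x^j|^2-|Pz-x^{j+1}|^2+\lambda_j\delta_j .$$

Multiply Lemma 2.2(iii) at iteration $j$ by $\lambda_j$, sum over $j=r,\dots,k$, and maximize over $z\in C$. This gives

$$h(\bar u^{k+1})\leqslant h(w)-\frac{\bar\delta_k}2+\frac{D^2}{2\Lambda}.$$

Hence, at every null step,

$$\sum_{j=r}^k\frac{\delta_j}{t_j}<\frac{D^2}{1-m}. \tag{9}$$

If $\sum1/t_k=\infty$, an infinite tail of null steps must have $\liminf\delta_k=0$. Its center is optimal by Lemma 2.2(i).

*Infinitely many serious steps.* Along these steps $\bar\delta_k\to0$, so again $\liminf\delta_k=0$.

In case (i), take $w'\in\mathcal N^\perp$ with $h(w')\leqslant h(w)$. Averaging Lemma 2.2(ii) and using convexity of the squared norm,

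$$\begin{aligned}|\bar u^{k+1}-w'|^2&\leqslant|w-w'|^2+\frac2\Lambda\sum_{j=r}^k\big(\delta_j-h(w)+h(w')\big)\\&\leqslant|w-w'|^2+2t_{\max}\bar\delta_k-2t_{\min}\big(h(w)-h(w')\big).\end{aligned}$$

The argument of Proposition 4.1 now gives $h(w^k)\to h^*$.

In case (ii), let $p$ minimize $H+|\cdot-w|^2/(2t_{\min})$, and let $v=(w-p)/t_{\min}\in\partial H(p)$. Some $j\in\{r,\dots,k\}$ has $\delta_j\leqslant\bar\delta_k$, so Lemma 2.2(i) yields

$$t_{\min}|v|^2\leqslant h(w)-h(p)\leqslant\bar\delta_k+|v|\sqrt{t_{\min}\bar\delta_k}.$$

Thus $t_{\min}|v|^2\leqslant4\bar\delta_k$ and $h(w)-h(p)\leqslant3\bar\delta_k$. At late serious steps, the error bound for the level $h(w^0)$ applies to $p$ and gives $h(p)-h^*\leqslant\ell|v|^2$. Therefore

$$h(w)-h^*\leqslant(3+4\ell/t_{\min})\bar\delta_k .$$

The descent test then gives Q-linear convergence.

*Item* (iii). Use the block of Section 5.1 with $i=1$, but take $\xi^0=4\bar\lambda+\sum_k\lambda_k$, $B=\xi^0+\bar\lambda$ and $M>B$. While the multiplier is zero, $\xi^{k+1}=\xi^k-\lambda_k$, so $\bar u_3^{k+1}=1$. Thus $h(\bar u^{k+1})\geqslant M/3>B/3=h(0)>h^*=0$, and all steps are null. □

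## 7. Final remarks

With bounded stepsizes, BPH tolerates any amount of variation, provided that arbitrarily long and nearly constant stretches occur. An adaptive rule can ensure this by occasionally holding $t_k$ fixed for longer and longer periods during null steps. Algorithm 2 needs no such precaution. By (9), with $t_k\leqslant t_{\max}$ and $\mathtt{TOL}>0$, it makes fewer than $t_{\max}D^2/((1-m)\mathtt{TOL})$ consecutive null steps before a serious step or termination.

Two limits of the results should be noted. The necessity statements concern prescribed schedules, and the trapping program depends on the schedule. Also, boundedness cannot be omitted from Theorem 3.3(iii), as Proposition A.2 shows. We have not characterized the unbounded schedules that work for all nonpolyhedral problems.

## A. Unbounded schedules

### A.1. The polyhedral estimate

**Lemma A.1.** *For a polyhedral problem and a settling schedule, the bounds* (5) *hold with $A$ independent of $L$.*

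*Proof.* By Hoffman's theorem [9], the distance to a nonempty polyhedron is at most a constant times the violation of its defining linear system. Hence there is $\mu>0$ with

$$\mu\operatorname{dist}(y,X^*)\leqslant|Qy|+\max\{f(y)-f^*,0\}\qquad(y\in C).$$

A dual solution $w^*$ exists, and $f(y)-f^*\geqslant-|w^*||Qy|$ on $C$. With $K=1+|w^*|+|\hat w|$, it follows that

$$g(y)-f^*\geqslant\mu\operatorname{dist}(y,X^*)-K|Qy|\qquad(y\in C). \tag{10}$$

Since $g=f^*$ on $X^*$, and $|Qy|\leqslant|y-x|$ for $x\in\mathcal N$, we obtain

$$f^*-\tfrac12K^2\lambda\leqslant F_\lambda(x)\leqslant f^*+\tfrac1{2\lambda}\operatorname{dist}(x,X^*)^2\qquad(x\in\mathcal N). \tag{11}$$

Let $k\geqslant\hat k$, let $e_k=\operatorname{dist}(x^k,X^*)$, and let $z$ be the projection of $x^k$ onto $X^*$. Strong convexity of the subproblem gives

$$2\lambda_k\big(g(y^k)-f^*\big)+|y^k-x^k|^2+|y^k-z|^2\leqslant e_k^2 .$$

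We have $|y^k-z|^2\geqslant e_{k+1}^2+|Qy^k|^2$ and $\operatorname{dist}(y^k,X^*)\geqslant e_{k+1}$. Using (10), we deduce

$$|y^k-x^k|\leqslant e_k+2K\lambda_k,\qquad e_{k+1}^2+2\mu\lambda_ke_{k+1}\leqslant e_k^2+K^2\lambda_k^2. \tag{12}$$

Put $A_0=K^2/\mu+\mu/4$. If $e_{k+1}\geqslant A_0\lambda_k$, the second inequality implies $(e_{k+1}+\mu\lambda_k/2)^2\leqslant e_k^2$. Thus $e_{k+1}\leqslant\max\{A_0\lambda_k,\,e_k-\mu\lambda_k/2\}$. By induction, for $i>\hat k$,

$$e_i\leqslant\max\Big\{e_{\hat k}-\frac\mu2\Lambda_{\hat k-1,i-1},\ \max_{\hat k\leqslant j<i}\Big(A_0\lambda_j-\frac\mu2\Lambda_{j,i-1}\Big)\Big\}. \tag{13}$$

Fix $L$, take $i\in J_q$, and write $\lambda=\lambda_{k_q}$ and $\sigma=\sigma_{k_q}$. For large $q$, the first term in (13) is negative, because $\sum\lambda_k=\infty$. Also $A_0\sigma\leqslant\mu/2$ and $2L\sigma\leqslant1$, and (S1) gives $\lambda_j\leqslant2\lambda$ on $J_q$. For $j<i$, the definition of $\sigma$ yields

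$$\lambda_j\leqslant\lambda+\sigma\Lambda_{j,i-1}+\sigma\Lambda_{i-1,k_q}\leqslant2\lambda+\sigma\Lambda_{j,i-1}.$$

Hence $e_i\leqslant2A_0\lambda$. By (11) and (12), the bounds (5) hold with $A=\max\{2A_0+4K,\ 2A_0^2+K^2/2\}$. □

### A.2. A nonpolyhedral counterexample

**Proposition A.2.** *There are an unbounded settling schedule and a problem* (1) *with a run of Algorithm 1 satisfying* (2).

*Proof.* Build $\{\lambda_k\}$ in stages $\nu=2,3,\dots$. With $\theta=1-1/\nu$, stage $\nu$ consists of the terms $(2+(-1)^i)\theta^i$ for $0\leqslant i<N_\nu$, followed by $\nu$ copies of $\theta^{N_\nu}$. Choose $N_\nu$ so large that $\theta^{N_\nu}\leqslant(k+1)^{-2}$ for every index $k$ of the stage.

Let $k$ be the last index of stage $\nu$. If $j$ is the position of its oscillating term with exponent $i$, then $|\lambda_j-\lambda_k|\leqslant3\theta^i$ and

$$\Lambda_{j,k}\geqslant\sum_{i<l<N_\nu}\theta^l+\nu\theta^{N_\nu}=(\nu-1)\theta^i.$$

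For $j$ in an earlier stage, $|\lambda_j-\lambda_k|\leqslant3$ and $\Lambda_{j,k}\geqslant\nu-1$. Thus $\sigma_k\leqslant3/(\nu-1)$, and the schedule is settling.

Append to $\mathrm{LP}_q$ a block with zero costs, in which $C_1$ and $C_2$ are the unit discs centered at $(0,1)$ and $(0,-1)$. This changes neither $h(0)$ nor $f^*$, and it preserves $h_1,h_2\geqslant0$. With zero multiplier and starting point $(1,0)$, the iterates of this block are $(\chi_k,0)$, where

$$\chi_{k+1}=\frac{\chi_k}3+\frac{2\chi_k}{3\sqrt{1+\chi_k^2}} .$$

Then $0<\chi_k\leqslant1$ and $\chi_{k+1}^{-2}\leqslant\chi_k^{-2}+1$. Consequently,

$$\chi_k-\chi_{k+1}\geqslant\chi_k^3/6\geqslant(k+1)^{-3/2}/6.$$

If $\inf_k\{\rho_k^q+t_k(\chi_k-\chi_{k+1})\}>0$ for some $q$, a large $M$ gives (2), exactly as in Section 5.3. Otherwise, Proposition 5.2 provides indices $k_q\to\infty$ satisfying (S1) and $t_{k_q}(k_q+1)^{-3/2}\to0$. In the oscillating parts of the schedule, $\lambda_{k-1}/\lambda_k$ is bounded away from one. So (S1) forces $k_q$ to lie eventually in a constant part. There $t_{k_q}\geqslant(k_q+1)^2$, a contradiction. □
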